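# Learning the Kernel Matrix Is a Universal Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The semidefinite program of Lanckriet et al. (2004) chooses the linear combination of given kernels that has the largest margin. The weights may be negative, provided that the combination is positive semidefinite on the training and test points together. We show that this program, unmodified, can simulate every polynomial-time learning algorithm. There is a polynomially long list of normalized kernels, drawn before any data are seen, for which the learned matrix is close to the ideal kernel of the algorithm's predictions. The support vector machine then reproduces those predictions on all but a small fraction of a polynomially large test set. In particular, it learns parity functions, and a single list competes with all short, efficient learning programs at once. Nonnegative weights, or weights fixed before the test inputs arrive, need exponentially many kernels to approximate parities in the corresponding sense. The proof turns the semidefinite constraint on the unlabeled points into a parallel computer that executes more gates than the matrix has rows.

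**Keywords:** kernel methods, learning kernels, transduction, semidefinite programming, universality, support vector machines

## 1. Introduction

How much of the design of a learning system can be handed over to convex optimization? A support vector machine (SVM) finds a classifier, but its user must supply the representation. Lanckriet et al. (2004) proposed to optimize the representation as well. Their semidefinite program (SDP) takes a list of base kernels and a partly labeled data set. It returns the combination with the largest margin among those that have a fixed trace and are positive semidefinite on all the data.

They also gave a cheaper variant with nonnegative weights, found it about as accurate in experiments, and tentatively recommended it. For normalized kernels this variant is inductive, in that the weights do not depend on the test points. They left induction for the general program open. Most later algorithms and bounds concern nonnegative weights (Bach et al., 2004; Cortes et al., 2010; Kloft et al., 2011), or combinations that are kernels on the whole input space (Srebro and Ben-David, 2006).

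The resulting picture of kernel learning is a modest one. Its gains over simple baselines are often small (Cortes, 2009). Its predictors lie in a space of polynomial dimension that does not depend on the labels, so they inherit the limitations of fixed feature maps (Ben-David et al., 2002; Warmuth and Vishwanathan, 2005; Kamath et al., 2020). Kothari and Livni (2020) proved a related limitation for the whole family of Euclidean kernels.

In this paper we show that the original program is far more powerful. Given any efficient learning rule, we construct base kernels for which the optimal matrix approximates $\hat{\mathbf y}\hat{\mathbf y}^T$, where $\hat{\mathbf y}$ is the labeling produced by the rule. Each base kernel is a normalized, positive semidefinite, efficiently computable function of two inputs. It has no access to the rest of the data, to the positions of its arguments in the data set, or to whether they are labeled. We add no points and no constraints to the program.

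It follows that one list of kernels does nearly as well as every short, efficient learning program, on every distribution without heavy atoms. The SDP also learns parities, which statistical query algorithms cannot do efficiently (Kearns, 1998). Finally, the induction problem cannot be solved in general by learning the weights once and reusing them, since this can cost an exponential factor in the number of kernels.

The closest earlier result is the theorem of Abbe and Sandon (2020), refined by Abbe et al. (2021), that stochastic gradient descent on a specially built network simulates any efficient learner. We know of no such theorem for a kernel method. It is classical that linear and semidefinite programs can evaluate circuits when their constraints are freely chosen (Dobkin et al., 1979; Tarasov and Vyalyi, 2008). Here there is one matrix inequality, with one row per data point, and each of its entries sees only two inputs. The labels enter only through the margin. Moreover, every test point needs its own evaluation of the hypothesis, so one cannot afford a row for each gate.

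Like the theorem of Abbe and Sandon, ours concerns the power of a method and is not a practical proposal. The kernels are artificial, the test set is much larger than the training set, and the SDP must be solved to polynomially many bits.

Section 2 recalls the program and defines learning rules. Section 3 shows how to pack many multiplications into a small matrix inequality. Section 4 proves the simulation theorem for hard and soft margins. Section 5 derives an error bound, and Section 6 compares it with what nonnegative weights and induction can achieve.

### Notation

Vectors are bold, $\mathbf e$ is the vector of ones, and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\oplus$ for a block diagonal sum. The input space is $\mathcal X=\{\pm1\}^d$. An input $\mathbf x$ has coordinates $x(1),\dots,x(d)$, and we set $x(0)=1$.

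## 2. Kernel Learning

The data are inputs $\mathbf x_1,\dots,\mathbf x_N$, of which the first $n$ have labels $\mathbf y\in\{\pm1\}^n$. The others form the test set.

**Definition 1** *A* normalized kernel *is a symmetric positive semidefinite function $k:\mathcal X\times\mathcal X\to\mathbb R$ with $k(\mathbf x,\mathbf x)=1$ for all $\mathbf x$.*

### 2.1 Margin Criteria

For an $N\times N$ matrix $K$, let $G(K)$ be the $n\times n$ matrix with entries $y_iy_jK_{ij}$. The general criterion of Lanckriet et al. (2004) is

$$\omega_{C,\tau}(K)=\max\left\{2\boldsymbol\alpha^T\mathbf e-\boldsymbol\alpha^T(G(K)+\tau I)\boldsymbol\alpha\ :\ 0\le\boldsymbol\alpha\le C,\ \boldsymbol\alpha^T\mathbf y=0\right\}.\tag{1}$$

The hard margin is the case $C=\infty$, $\tau=0$. Finite $C$ gives the 1-norm soft margin, and positive $\tau$ gives the 2-norm soft margin. Throughout, $C\in[1,\infty]$ and $\tau\in[0,1]$.

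Let $K_1,\dots,K_m$ be the matrices of normalized kernels on the $N$ inputs. We study their program (25), with the trace set to $N$:

$$\min_{\boldsymbol\mu\in\mathbb R^m}\ \omega_{C,\tau}(K)\quad\text{subject to}\quad K=\sum_{j=1}^m\mu_jK_j,\quad K\succeq0,\quad\operatorname{trace}(K)=N.\tag{2}$$

The trace constraint says that $\sum_j\mu_j=1$. A feasible matrix is *$\eta$-optimal* if its value is within $\eta$ of the minimum.

The SVM predicts the sign of $f(\mathbf x_i)=\sum_{j\le n}\alpha_jy_jK_{ji}+b$. Here $\boldsymbol\alpha$ solves (1), and $b$ is given by the usual optimality conditions. These include $y_jf(\mathbf x_j)=1-\tau\alpha_j$ whenever $0<\alpha_j<C$. If only one class occurs in the training set, the SVM predicts that class.

When both classes occur, let $\boldsymbol\alpha^0$ distribute mass $1/2$ uniformly over each class. Then

$$\mathbf e^T\boldsymbol\alpha^0=1,\qquad\mathbf y^T\boldsymbol\alpha^0=0,\qquad\tfrac1{2n}\le\alpha^0_i\le\tfrac12,\qquad\|\boldsymbol\alpha^0\|^2\le\tfrac12.$$

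### 2.2 Learning Rules

Program (2) is unaffected by reordering the examples or exchanging the names of the classes. We ask the same of the algorithms that it simulates.

**Definition 2** *A* learning rule of size $s$ *is a Boolean circuit, with at most $s$ inputs and gates, that maps $n$ labeled examples and a query in $\mathcal X$ to $\pm1$. When the training inputs are distinct, its output does not depend on the order of the examples, and it changes sign when all labels change sign.*

Section 5 shows that any efficient learner can be put in this form at a small cost. The *completed labeling* $\hat{\mathbf y}\in\{\pm1\}^N$ consists of the training labels followed by the predictions of the rule on the test inputs.

## 3. Computing with Linear Matrix Inequalities

We first describe computations in a form suited to a linear matrix inequality (LMI).

**Definition 3** *A* layered program *of width $J$, depth $T$ and bound $\beta\ge2$ computes vectors $\mathbf u^1,\dots,\mathbf u^T$ from an input $\mathbf u^0$. Each vector has at most $J$ coordinates. Each coordinate of $\mathbf u^t$ is the product of two* factors*, which are affine functions of $\mathbf u^{t-1}$. The coefficients of a factor, including its constant term, have absolute sum at most $\beta$. An input is* admissible *if all factors take values in $[-\beta,\beta]$ on it.*

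A Schur complement can express a matrix product. One matrix product contains many independent scalar products, if their positions are chosen from a set without arithmetic progressions. This device goes back to Ruzsa and Szemerédi (1978) and is familiar from fast matrix multiplication (Coppersmith and Winograd, 1990).

**Lemma 4** *Given a layered program, put $\Gamma=8J\beta^2$. There are an integer $q$ with $\sqrt J\le q\le3J^{0.62}$ and an LMI*

$$F_1(\mathbf u,S_1,\dots,S_T)\succeq0$$

*of order $6qT$, in an input $\mathbf u$ and symmetric matrices $S_t$ of order $5q$, with the following properties. Write $\psi=\sum_t\Gamma^{-t}\operatorname{trace}(S_t)$, and let $\mathbf o$ be a certain fixed list of off-diagonal entries of $S_T$.*

*(a) At $\mathbf u=0$, $S_t=\Gamma I$, we have $F_1\succeq\frac12I$, and the diagonal of $F_1$ is at most $\Gamma$.*

*(b) Let $\bar{\mathbf u}$ be admissible, with output $\bar{\mathbf o}$. There is a feasible point $(\bar{\mathbf u},\bar S_1,\dots,\bar S_T)$ at which $\mathbf o=\bar{\mathbf o}$, the cost is $\bar\psi\le1$, and the diagonal of $F_1$ is at most $\Gamma$. Every feasible point has $\psi\ge0$ and*

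$$\psi-\bar\psi\ \ge\ \Gamma^{-T}\|\mathbf o-\bar{\mathbf o}\|_\infty-\|\mathbf u-\bar{\mathbf u}\|_\infty.\tag{3}$$

**Proof** Let $k$ be least with $6^k\ge J$, and put $q=3^k$. Let $D$ consist of the $2^k$ integers in $[0,q)$ whose ternary digits are all 0 or 1. For $a,a',a''\in D$, comparison of digits shows that $a+a'=2a''$ only if $a=a'=a''$.

Give each product in layer $t$ its own pair $(i,a)$ with $0\le i<q$ and $a\in D$. Put its first factor at position $(i,i+a)$ of a $q\times2q$ matrix $X'$. Put its second factor at position $(i,i+2a)$ of a $q\times3q$ matrix $X''$. All other entries are zero.

Row $i'$ contributes to entry $(i+a,i+2a)$ of $X'^TX''$ only if $i'+a'=i+a$ and $i'+2a''=i+2a$ for some $a',a''\in D$. This forces $a+a'=2a''$, hence $i'=i$. That entry is therefore exactly the desired product.

Set $X_t=(X'\ X'')$ and

$$F_1=\bigoplus_{t=1}^T\begin{pmatrix}I&X_t\\X_t^T&S_t\end{pmatrix}.$$

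Here $\mathbf u^0=\mathbf u$, and $\mathbf u^t$ denotes the entries of $S_t$ in the positions where $X_t^TX_t$ holds the products. We take $\mathbf o=\mathbf u^T$. Each $X_t$ is affine in $\mathbf u^{t-1}$, so this is an LMI. It holds exactly when $S_t\succeq X_t^TX_t$ for all $t$, which implies $\psi\ge0$.

In (a), all $\mathbf u^t$ vanish, so $\|X_t\|_F^2\le2J\beta^2=\Gamma/4$. Hence $(\Gamma-\frac12)I\succeq2X_t^TX_t$, which gives $F_1\succeq\frac12I$.

For (b), let $\bar X_t$ hold the factors of the true computation, and put $\bar S_t=\bar X_t^T\bar X_t$. Then $\operatorname{trace}(\bar S_t)\le\Gamma/4$, which gives the bounds on $\bar\psi$ and on the diagonal. At any feasible point, write $E=X_t-\bar X_t$ and $e_t=\|\mathbf u^t-\bar{\mathbf u}^t\|_\infty$. Then

$$S_t-\bar S_t=\bar X_t^TE+E^T\bar X_t+Y,\qquad Y=E^TE+S_t-X_t^TX_t\succeq0.$$

Every entry of $Y$ has absolute value at most

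$$\operatorname{trace}(Y)\le\operatorname{trace}(S_t-\bar S_t)+2\|\bar X_t\|_F\|E\|_F.$$

Since $\|\bar X_t\|_F\|E\|_F\le2J\beta^2e_{t-1}$, we obtain

$$e_t\le\operatorname{trace}(S_t-\bar S_t)+\Gamma e_{t-1}.$$

Multiplying by $\Gamma^{-t}$ and summing over $t$ gives (3). ■

## 4. Kernels That Simulate a Learning Rule

We state the general result first. Sections 4.2 to 4.5 prove it, and Sections 4.6 and 4.7 apply it to the individual margin criteria.

### 4.1 General Simulation Result

**Theorem 5** *For every $\delta\in(0,\frac12]$ there is a constant $c$ with the following property. Let $A$ be a learning rule of size $s$, let $1/\varepsilon\ge100$ be an integer, and let $N\ge(s/\varepsilon)^c$. A randomized algorithm that sees no data and runs in time $\mathrm{poly}(N)$ produces a number $\eta\ge2^{-\mathrm{poly}(N)}$ and a list of $m\le N^{2+\delta}$ normalized kernels on $\mathcal X$. Each kernel can be evaluated exactly in time $\mathrm{poly}(N)$.*

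*Fix any distinct inputs $\mathbf x_1,\dots,\mathbf x_N$. With probability at least $1-\varepsilon$ over the list, there is a set $\mathcal I\supseteq[n]$ of at least $(1-\varepsilon)N$ indices for which the following holds. For all training labels containing both classes, all $C\in[1,\infty]$ and all $\tau\in[0,1]$, every $\eta$-optimal solution of (2) satisfies*

$$|K_{ij}-\hat y_i\hat y_j|\le\varepsilon\qquad\text{for all }i,j\in\mathcal I.\tag{4}$$

The mechanism is as follows. A hash function selects a small fraction of the inputs as *anchors*, and their block of $K$ holds the LMI of Lemma 4. The other points are coupled to the anchors in four ways.

- A large multiple of a linear expression appears as a matrix entry. Semidefiniteness forces the expression to be almost zero, and this loads the inputs into a table.
- A nearly optimal margin forces the training points to collapse onto two locations. This copies the labeled examples into a second table.
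- The points share a component whose length increases with the cost $\psi$. A shared component wastes margin, so the SDP minimizes the cost and thereby runs the program.
- The outputs of the program pin each point near one of two opposite unit vectors.

Below, "constant" means depending only on $\delta$. We take $c$ so large that each fixed polynomial in $s/\varepsilon$ that occurs is below the required small power of $N$.

### 4.2 Assigning Roles to Points

Choose powers of two $Q$, $H$ and $r$ with

$$100n^2/\varepsilon^2\le Q<200n^2/\varepsilon^2,\qquad N^{1+\delta/3}\le H<2N^{1+\delta/3},\qquad N^{0.9}/2<r\le N^{0.9}.$$

With probability $1/Q$, an input is an *anchor*, and receives a uniform signed address $(a,\sigma)\in[r]\times\{\pm1\}$. Otherwise it is *ordinary*. It then receives, uniformly and independently, a *group* $g(\mathbf x)\in[Q]$ and two *cells* $h(\mathbf x)\in[H]$ and $h'(\mathbf x)\in[2H]\setminus[H]$.

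We make the roles $N$-wise independent by reading them from a random polynomial of degree less than $N$ over a binary field. This polynomial is the only randomness in the construction.

Regard each ordinary data point as an edge between its two cells, and call it *isolated* if this edge meets no other. Let $\mathcal I$ index the isolated points.

**Lemma 6** *With probability at least $1-\varepsilon$, all of the following hold.*

*(i) Every signed address is held by some data point.*

*(ii) Every component of the graph is a tree with at most $\lceil6/\delta\rceil$ edges.*

*(iii) The training points are isolated, and their groups $g_1,\dots,g_n$ are distinct.*

*(iv) $|\mathcal I|\ge(1-\varepsilon)N$.*

The proof is in Appendix A. All statements about the data in the rest of this section assume this event.

The input of our layered program is a vector $\mathbf u$ made of two tables. The first has entries $Z(g',g,k)$ for $g',g\in[Q]$ and $0\le k\le d$. The second has entries $U(h,k)$ for $h\in[2H]$ and $k\in[d]$. The SDP will approximately enforce the equations

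$$Z(g_j,g_i,k)=y_iy_j\,x_i(k)\qquad\text{for distinct }i,j\in[n]\text{ and }0\le k\le d,\tag{5}$$

$$U(h(\mathbf x),k)+U(h'(\mathbf x),k)=2x(k)\qquad\text{for ordinary data points }\mathbf x\text{ and }k\in[d].\tag{6}$$

Storing values as sums along the edges of a random forest is an idea from perfect hashing (Czech et al., 1992). Write the system as $R\mathbf u=\mathbf z$. It has at most $N^2$ equations. Let $y_*$ be the label of the training point with the lowest group number.

**Lemma 7** *There are a constant $\beta$ and a layered program with bound $\beta$, width $J\le N^{1.2}$ and depth $T\le N^{0.1}$, which do not depend on the data, such that the following holds. The system (5)–(6) has a minimum-norm solution $\bar{\mathbf u}=R^T\boldsymbol\pi$ with $\|\bar{\mathbf u}\|_\infty\le\beta$ and $\|\boldsymbol\pi\|_\infty\le\beta$. This solution is admissible, and its output $\bar{\mathbf o}\in\{\pm1\}^H$ satisfies*

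$$\bar o_{h(\mathbf x_i)}=y_*\hat y_i\qquad\text{for all }i\in\mathcal I.$$

**Proof** The incidence vectors of the edges of a forest are linearly independent, as one sees by removing leaves. Thus $R$ has full row rank, and $\boldsymbol\pi=(RR^T)^{-1}\mathbf z$. By (ii), the system splits into independent subsystems of finitely many types. All entries of $\bar{\mathbf u}$ and $\boldsymbol\pi$ therefore lie in a finite set $\mathcal V$ of rationals that depends only on $\delta$. Entries of $\bar{\mathbf u}$ that occur in no equation vanish. For an isolated point, $\bar U(h(\mathbf x),k)=x(k)$.

The table $\bar Z$ determines the examples $(\mathbf x_i,y_*y_i)$. Its nonzero entries identify the training groups, and those with $k=0$ give the relative labels. Moreover,

$$x_i(k)=\bar Z(g_j,g_i,k)\,\bar Z(g_j,g_i,0)\qquad\text{for any }j\ne i.$$

For each $h\in[H]$, form a query from the signs of $\bar U(h,\cdot)$, taking the sign of zero to be $+1$. If the query is a training input $\mathbf x_i$, return $y_*y_i$. Otherwise apply $A$ to the query and the examples $(\mathbf x_i,y_*y_i)$. Since $A$ is odd in the labels, this gives the required output.

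Given binary codes for the table entries, the task for one $h$ is performed by a Boolean circuit of size $\mathrm{poly}(s/\varepsilon)$. Each code bit is a fixed interpolating polynomial on $\mathcal V$, which Horner's rule evaluates in constantly many layers. A NAND gate is $1-ab$, and a value is carried to the next layer by multiplying it by one. All coefficients and values are bounded by a constant. Running the $H$ copies in parallel takes width $H\,\mathrm{poly}(s/\varepsilon)$ and depth $\mathrm{poly}(s/\varepsilon)$. Finally, $H<2N^{7/6}$. ■

### 4.3 The Base Kernels

Apply Lemma 4 to this program, and set

$$\nu=\frac{\varepsilon\Gamma^{-T}}{24},\qquad\lambda=\frac{\nu^2}{N^3},\qquad L=\frac2\lambda,\qquad\theta=\frac{\lambda^2}{64n^2\Gamma},\qquad\eta=\frac{\theta\nu^2}{2N^2}.\tag{7}$$

These numbers have $O(T\log N)$ bits.

We define a symmetric function $k_{\boldsymbol\xi}$ that is affine in the variables

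$$\boldsymbol\xi=(\rho,\mathbf u,S_0,S_1,\dots,S_T,W).$$

Here $\rho$ is a scalar, and $S_0$ and $W$ are symmetric matrices of orders $q$ and $2H$. Arrange the entries of $\mathbf u$ in a $q\times q$ matrix $X_0$, padded with zeros, and put

$$F=(1-\rho)\oplus\begin{pmatrix}I&X_0\\X_0^T&S_0\end{pmatrix}\oplus F_1,\qquad\ell=\operatorname{trace}(S_0)+\nu\psi,\qquad\zeta=\frac{2-\rho+\theta\ell}{N}.$$

Let $M=I\oplus F/(2\Gamma)$ have order $r$, with rows indexed by addresses. Since $F$ has order $O(N^{0.85})$, the identity block has room for the $2+Q(d+1)+d$ named addresses below. For ordinary $\mathbf x$, define $B_{\mathbf x,a}$ by the following table, and set $B_{\mathbf x,a}=0$ at all other addresses.

| Address $a$ | $B_{\mathbf x,a}$ |
|---|---|
| cost | $\zeta$ |
| out | $(1-\varepsilon/8)\,o_{h(\mathbf x)}$ |
| read$(g,k)$, where $g=g(\mathbf x)$ | $\rho\,x(k)/N$ |
| read$(g,k)$, where $g\ne g(\mathbf x)$ | $Z(g(\mathbf x),g,k)/N$ |
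| load$(k)$ | $L\,[\,U(h(\mathbf x),k)+U(h'(\mathbf x),k)-2\rho\,x(k)\,]$ |

Let $\mathbf p(\mathbf x)\in\{0,1\}^{2H}$ be the indicator of the two cells of $\mathbf x$. For ordinary points, put $P_{\mathbf x\mathbf x}=1$, and $P_{\mathbf x\mathbf x'}=\mathbf p(\mathbf x)^TW\mathbf p(\mathbf x')$ when $\mathbf x\ne\mathbf x'$. Finally, define

$$k_{\boldsymbol\xi}(\mathbf x,\mathbf x')=\begin{cases}P_{\mathbf x\mathbf x'}&\text{if both are ordinary},\\ \sigma B_{\mathbf x,a}&\text{if }\mathbf x\text{ is ordinary and }\mathbf x'\text{ has address }(a,\sigma),\\ \sigma\sigma'M_{aa'}+\mathbf 1[a=a'](1-M_{aa})&\text{if they have addresses }(a,\sigma),(a',\sigma').\end{cases}$$

This function has unit diagonal for every $\boldsymbol\xi$.

**Lemma 8** *Suppose that $F\succeq0$ and that its diagonal is at most $2\Gamma$. If $P\succeq BB^T$ on the ordinary points of a subset of $\mathcal X$, then $k_{\boldsymbol\xi}$ is positive semidefinite on that subset.*

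**Proof** The nonzero columns of $B$ belong to the identity block of $M$. By the Schur complement lemma, $\begin{pmatrix}P&B\\B^T&M\end{pmatrix}$ is the Gram matrix of some vectors $\mathbf v_{\mathbf x}$ and $\mathbf b_a$. Map an ordinary point to $(\mathbf v_{\mathbf x},0)$. Map an anchor to $(\sigma\mathbf b_a,\sqrt{1-M_{aa}}\,\mathbf e_a)$, where $\mathbf e_a$ is a coordinate vector. This is a feature map for $k_{\boldsymbol\xi}$. ■

Let $\boldsymbol\xi^0$ be the point

$$\rho=0,\qquad\mathbf u=0,\qquad S_0=I,\qquad S_t=\Gamma I\ \ (t\ge1),\qquad W=\tfrac14\zeta^2\mathbf e\mathbf e^T.$$

At this point $\ell\le11q$, so $\zeta\le3/N$, and only the cost column of $B$ is nonzero. Hence $P-BB^T=(1-\zeta^2)I\succeq\frac12I$ on all ordinary points of $\mathcal X$. Also $F\succeq\frac12I$, and its diagonal is at most $\Gamma$.

Now increase any one variable by $\iota=2^{-d}/(16rL)$. Each entry of $P$, $B$ and $F$ changes by at most $2L\iota$, and each entry of $P-BB^T$ changes by at most $8rL\iota$. So $F$ and $P-BB^T$ change by at most $1/2$ in operator norm, and Lemma 8 still applies to all of $\mathcal X$.

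Our base kernels are $k_{\boldsymbol\xi^0}$ and these perturbations, one for each variable. They are normalized kernels, and their number is at most $3H^2+r^2+J+2\le N^{2+\delta}$. Their combinations with $\sum_j\mu_j=1$ are exactly the functions $k_{\boldsymbol\xi}$. Program (2) therefore searches over those $\boldsymbol\xi$ for which $k_{\boldsymbol\xi}$ is positive semidefinite on the data.

### 4.4 A Feasible Kernel Matrix

The true computation gives a feasible point. Take $\bar\rho=1$, the vector $\bar{\mathbf u}$ of Lemma 7, $\bar S_0=\bar X_0^T\bar X_0$, and the matrices $\bar S_t$ of Lemma 4. Then $\bar\ell=\|\bar{\mathbf u}\|^2+\nu\bar\psi$, so

$$\bar\ell+1\le\Gamma,\qquad1/N\le\bar\zeta\le2/N.$$

By (6), the load columns of $\bar B$ vanish on the data. The row $\bar B_{\mathbf x}$ of an ordinary data point thus satisfies

$$\|\bar B_{\mathbf x}\|^2\le(1-\varepsilon/8)^2+\frac{4+Q(d+1)}{N^2}\le1.$$

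Extend this row to a unit vector by one more coordinate. Give that coordinate the sign $y_j$ at the training point $\mathbf x_j$, and a positive sign elsewhere.

The vectors $\mathbf p(\mathbf x)$ of the ordinary data points are linearly independent. We can therefore choose $\bar W$ so that $\bar P$ is the Gram matrix of these unit vectors. Then $\bar P\succeq\bar B\bar B^T$ on the data, and the resulting matrix $\bar K$ is feasible by Lemma 8.

Consider the unit vector of a training point $\mathbf x_j$. Its out coordinate is $(1-\varepsilon/8)y_*y_j$. Its coordinate at read$(g_i,k)$ is $y_jy_ix_i(k)/N$ for every $i\in[n]$, including $i=j$, and its other read coordinates vanish. So apart from the cost coordinate $\bar\zeta$, this vector is $y_j$ times a vector that does not depend on $j$. Consequently,

$$\bar K_{ij}=\bar\zeta^2+(1-\bar\zeta^2)\,y_iy_j\qquad(i,j\in[n]).\tag{8}$$

### 4.5 Nearly Optimal Kernel Matrices

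**Lemma 9** *If $K$ is feasible for (2) and*

$$(\boldsymbol\alpha^0)^TG(K)\,\boldsymbol\alpha^0\ge1-\bar\zeta^2-3\eta,\tag{9}$$

*then $K$ satisfies (4).*

**Proof** Let $K$ arise from $\boldsymbol\xi$, and write it as the Gram matrix of unit vectors $\Phi(\mathbf x_i)$.

*Step 1: the anchors enforce the LMI.* For each address $a$, choose data points $\mathbf x_{a,+}$ and $\mathbf x_{a,-}$ that hold it with the two signs. Put $\mathbf b_a=\frac12(\Phi(\mathbf x_{a,+})-\Phi(\mathbf x_{a,-}))$. The definition of $k_{\boldsymbol\xi}$ gives

$$\langle\mathbf b_a,\mathbf b_{a'}\rangle=M_{aa'},\qquad\langle\Phi(\mathbf x),\mathbf b_a\rangle=B_{\mathbf x,a}$$

for ordinary data points $\mathbf x$. Hence $F\succeq0$. In particular, $\rho\le1$, inequality (3) applies, and

$$\ell\ge\|\mathbf u\|^2+\nu\psi\ge0.$$

The vectors $\mathbf b_a$ at the named addresses are orthonormal, so $|B_{\mathbf x,a}|\le1$.

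*Step 2: the margin controls the cost.* For $i\in[n]$, write $\Phi(\mathbf x_i)=\zeta\,\mathbf b_{\rm cost}+y_i\mathbf v_i$. Then $\|\mathbf v_i\|^2=1-\zeta^2$. Let $V=\max_{i,j}\|\mathbf v_i-\mathbf v_j\|$. Since $\mathbf y^T\boldsymbol\alpha^0=0$, the left side of (9) equals

$$\Big\|\sum_i\alpha_i^0\mathbf v_i\Big\|^2=1-\zeta^2-\sum_{i<j}\alpha^0_i\alpha^0_j\|\mathbf v_i-\mathbf v_j\|^2.$$

Therefore $\zeta^2-\bar\zeta^2+V^2/(4n^2)\le3\eta$. Use $\zeta^2-\bar\zeta^2\ge2\bar\zeta(\zeta-\bar\zeta)$, and divide by $2\bar\zeta/N\in[2N^{-2},4N^{-2}]$. This gives

$$(1-\rho)+\theta(\ell-\bar\ell)+\frac{N^2V^2}{16n^2}\ \le\ \tfrac32N^2\eta\ \le\ \theta\nu^2.$$

The first and third terms are nonnegative. As $\ell\ge0$, each of them is at most $\theta(\bar\ell+1)\le\theta\Gamma$. By (7),

$$\ell-\bar\ell\le\nu^2,\qquad0\le1-\rho\le\lambda/4,\qquad NV\le\lambda/2.\tag{10}$$

*Step 3: the tables hold the data.* For distinct $i,j\in[n]$, take the inner product of $\mathbf v_j-\mathbf v_i$ with $\mathbf b_a$ at $a=\mathrm{read}(g_i,k)$. We obtain

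$$|y_jZ(g_j,g_i,k)-\rho\,y_ix_i(k)|\le NV.$$

Thus (5) holds to within $NV+(1-\rho)\le\lambda$. At the load addresses, $|B_{\mathbf x,a}|\le1$ shows that (6) holds to within $1/L+2(1-\rho)\le\lambda$. Hence $\|R\mathbf u-\mathbf z\|_\infty\le\lambda$, and

$$\|\mathbf u\|^2-\|\bar{\mathbf u}\|^2=\|\mathbf u-\bar{\mathbf u}\|^2+2\boldsymbol\pi^T(R\mathbf u-\mathbf z)\ge\|\mathbf u-\bar{\mathbf u}\|^2-\nu^2,\tag{11}$$

because $2\beta N^2\lambda\le\nu^2$.

*Step 4: the computation is correct.* Combining (3), (10) and (11),

$$\nu^2\ \ge\ \ell-\bar\ell\ \ge\ \|\mathbf u-\bar{\mathbf u}\|^2-\nu\|\mathbf u-\bar{\mathbf u}\|-\nu^2+\nu\,\Gamma^{-T}\|\mathbf o-\bar{\mathbf o}\|_\infty.$$

The first two terms on the right sum to at least $-\nu^2/4$. Therefore

$$\|\mathbf o-\bar{\mathbf o}\|_\infty\le3\nu\Gamma^T=\varepsilon/8.$$

*Step 5: the outputs determine the embedding.* For $i\in\mathcal I$, Lemma 7 now gives

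$$\langle\hat y_i\Phi(\mathbf x_i),\,y_*\mathbf b_{\rm out}\rangle\ge(1-\varepsilon/8)^2\ge1-\varepsilon/4.$$

Each unit vector $\hat y_i\Phi(\mathbf x_i)$ is thus within $\sqrt{\varepsilon/2}$ of $y_*\mathbf b_{\rm out}$. Any two of them are within $\sqrt{2\varepsilon}$ of each other, so $1-\varepsilon\le\hat y_i\hat y_jK_{ij}\le1$. ■

**Proof of Theorem 5** By (8), the objective in (1) for $\bar K$ is

$$2a-(1-\bar\zeta^2)a^2-\tau\|\boldsymbol\alpha\|^2,\qquad a=\mathbf e^T\boldsymbol\alpha.$$

For fixed $a$, the choice $a\boldsymbol\alpha^0$ has the smallest norm. So the maximum is attained at $\kappa\boldsymbol\alpha^0$, where

$$\kappa=\left(1-\bar\zeta^2+\tau\|\boldsymbol\alpha^0\|^2\right)^{-1}\in[2/3,2].$$

This vector is feasible because $C\ge1$. Evaluating the objective for $K$ at the same vector gives

$$\omega_{C,\tau}(K)\ge\omega_{C,\tau}(\bar K)+\kappa^2\left(1-\bar\zeta^2-(\boldsymbol\alpha^0)^TG(K)\boldsymbol\alpha^0\right).$$

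Every $\eta$-optimal $K$ therefore satisfies (9), and Lemma 9 applies. The claims about the list follow from its explicit description in Section 4.3. ■

### 4.6 Hard and Soft Margins

**Corollary 10** *If $K$ satisfies (4) and is feasible for (2), then the SVM predicts $\hat y_i$ for every $i\in\mathcal I$. For the hard margin and the 1-norm soft margin, moreover, $|f(\mathbf x_i)-\hat y_i|\le2\sqrt\varepsilon$ for every $i\in\mathcal I$.*

**Proof** Let $\boldsymbol\alpha$ solve (1), and put $a=\mathbf e^T\boldsymbol\alpha$. The entries of $G(K)$ lie in $[1-\varepsilon,1]$, so the optimal value is at most $2a-(1-\varepsilon)a^2$. It is at least $1/2$, as $\boldsymbol\alpha^0$ shows. Hence $0<a<2$, and $\alpha_j\le a/2<C$ for all $j$.

Optimality under rescaling now gives $a=\boldsymbol\alpha^T(G(K)+\tau I)\boldsymbol\alpha$. So the squared norm of the SVM weight vector is at most $a$, and $a\le1/(1-\varepsilon)$.

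Each class contains a point with $\alpha_j>0$, and there $y_jf(\mathbf x_j)=1-\tau\alpha_j\ge0.49$. If $i\in\mathcal I$ and $\hat y_i=y_j$, the two embeddings are within $\sqrt{2\varepsilon}$ of each other. Thus $|f(\mathbf x_i)-f(\mathbf x_j)|\le2\sqrt\varepsilon\le0.2$. ■

**Remark.** An $\eta$-optimal matrix can be found in time $\mathrm{poly}(N)$. The proof shows that the bounds $\alpha_j\le C$ are inactive at such matrices, so it suffices to treat $C=1$. The objective is then convex and Lipschitz, and quadratic programming evaluates it. The feasible set is bounded. It contains the convex hull of $K_1,\dots,K_m$, and hence a known ball of radius $2^{-\mathrm{poly}(N)}$ in its affine hull. The ellipsoid method therefore applies (Grötschel et al., 1988).

### 4.7 Learning the Soft Margin Parameter

Lanckriet et al. (2004) also minimize $\omega_{\infty,\tau}(K)$ jointly over $K$ and $\tau\ge0$, under the constraint $\operatorname{trace}(K+\tau I)=N$. The same kernels work for this program, which has no parameter left to tune.

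**Corollary 11** *For every $\eta$-optimal pair $(K,\tau)$ of this program, $\tau\le10/N^2$ and $K/(1-\tau)$ satisfies (4).*

**Proof** The pair $(\bar K,0)$ is feasible. Comparing with it as in the proof of Theorem 5, where now $\kappa\ge1$, gives

$$(\boldsymbol\alpha^0)^TG(K)\boldsymbol\alpha^0+\tau\|\boldsymbol\alpha^0\|^2\ge1-\bar\zeta^2-\eta.$$

The left side is at most $1-\tau/2$, which bounds $\tau$. It is also a weighted average of $\|\boldsymbol\alpha^0\|^2\le1/2$ and the left side of (9) for $K/(1-\tau)$. That matrix therefore satisfies (9). ■

## 5. Error Bounds for Transduction

So far the kernels depend on the rule being simulated. We remove this dependence by universal search (Levin, 1973), as Abbe and Sandon (2020) do for neural networks.

Fix a universal machine and an integer $s\ge nd$. Let $\mathcal A_s$ be the set of randomized programs of length at most $\log_2s$. Each is run for $s$ steps on $n$ labeled examples and a query, and returns $+1$ if it has not produced a label by then. Any fixed polynomial-time learner belongs to $\mathcal A_s$ for a polynomial value of $s$. For a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$, let $\operatorname{er}_{\mathcal D}(A)$ be the expected error of $A$ after $n$ independent examples.

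**Theorem 12** *Let $n'=n+\lceil2\varepsilon^{-2}\log(8s)\rceil$. There are $N=\mathrm{poly}(s/\varepsilon)$ and an efficiently generated random list of $\mathrm{poly}(N)$ normalized kernels with the following property. Let $\mathcal D$ be any distribution under which no input has probability above $\varepsilon/N^2$. Draw $N$ independent examples, and reveal the first $n'$ labels. Then the expected test error of the SVM, trained on any $\eta$-optimal solution of (2), is at most*

$$\min_{A\in\mathcal A_s}\operatorname{er}_{\mathcal D}(A)+6\varepsilon.$$

**Proof** Consider the following rule, whose random bits are drawn together with the list.

1. Sort the $n'$ examples by their inputs, and apply a random permutation.
2. Multiply all labels by the first label.
3. For each $A\in\mathcal A_s$ and $\sigma\in\{\pm1\}$, form a candidate: run $A$ on the first $n$ examples with their labels multiplied by $\sigma$, and multiply its predictions by $\sigma$.
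4. Select the first candidate with the fewest errors on the remaining examples, and undo the sign change of step 2.

For fixed random bits, this is a learning rule of size $\mathrm{poly}(s/\varepsilon)$. It has at most $4s$ candidates, and they include every $A$ run on the original labels. Sorting an independent sample and permuting it at random preserves its distribution. By Hoeffding's maximal inequality, the expected error of the rule exceeds $\min_A\operatorname{er}_{\mathcal D}(A)$ by at most

$$2\sqrt{\frac{\log(8s)}{2(n'-n)}}\le\varepsilon.$$

Apply Theorem 5 and Corollary 10 to this rule. Repeated inputs have probability at most $\varepsilon$, and so does failure of the event in Theorem 5. Points outside $\mathcal I$ make up at most a fraction $2\varepsilon$ of the test set. Training sets with a single class contribute at most $2\max_pp^{n'}(1-p)\le2/n'\le\varepsilon$. ■

The condition on atoms can always be met by appending $O(\log(N/\varepsilon))$ random bits to each input. With this convention, every class that is PAC learnable in polynomial time is learnable in polynomial time by program (2).

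## 6. Nonnegative Weights and Induction

We now compare the SDP with its restricted versions. Let the inputs be independent and uniform. Let the labels $y_i=\chi(\mathbf x_i)$, $i\in[N]$, be given by one of the $2^d$ parity functions $\chi(\mathbf x)=\prod_{k\in S}x(k)$.

Gaussian elimination gives a learning rule. It sorts the training inputs, writes the query as a coordinatewise product of an odd number of them, and multiplies their labels. If this is impossible, it returns the first label. With $n=2d+1$, every query has such a representation with probability at least $1-2^{-d}$.

Fix $\varepsilon$, and let $d$ be large. Theorem 5 gives $N,m=\mathrm{poly}(d)$ such that, for each nonconstant parity, the SDP recovers the ideal kernel in the sense of (4) with probability at least $1-2\varepsilon$. The decision values for $\tau=0$ are then within $2\sqrt\varepsilon$ of the true labels on $\mathcal I$.

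The following bounds are standard orthogonality arguments, in the style of Kamath et al. (2020).

**Proposition 13** *Let $k_1,\dots,k_m$ be any normalized kernels, and let $\chi$ be a uniformly random parity.*

*(a) For $t>0$, with probability at least $1-m2^{-d}/t-m\exp(-\lfloor N/2\rfloor t^2/2)$, every convex combination $K$ of their matrices satisfies*

$$\binom N2^{-1}\sum_{i<j\le N}y_iy_jK_{ij}\le2t.$$

*(b) Fix the training inputs, and let $\mathcal F$ be the span of the constant function and the functions $k_j(\mathbf x_i,\cdot)$ with $j\le m$, $i\le n$. Then*

$$\mathbf E_\chi\min_{f\in\mathcal F}\mathbf E_{\mathbf x}\,(f(\mathbf x)-\chi(\mathbf x))^2\ge1-(mn+1)2^{-d}.$$

*(c) Fix inputs whose coordinatewise products over pairs $i<j$ are all distinct. Then, with $K=\sum_l\mu_lK_l$,*

$$\mathbf E_\chi\min_{\boldsymbol\mu\in\mathbb R^m}\sum_{i<j\le N}(K_{ij}-y_iy_j)^2\ge\binom N2-m.$$

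**Proof** For (a), fix $j$. The numbers $\mathbf E_{\mathbf x,\mathbf x'}\,\chi(\mathbf x)\chi(\mathbf x')k_j(\mathbf x,\mathbf x')$ are nonnegative, and their sum over $\chi$ is one. At most $1/t$ of them exceed $t$. By the inequality of Hoeffding (1963) for U-statistics, the empirical average exceeds its mean by $t$ with probability at most $\exp(-\lfloor N/2\rfloor t^2/2)$. Take a union bound over $j$, and then a convex combination.

For the other parts, consider a random vector in $\mathbb R^p$ whose second moment matrix is the identity. Its expected squared distance from a fixed subspace of dimension $p'$ is $p-p'$. Apply this to $(\chi(\mathbf x))_{\mathbf x\in\mathcal X}$ for (b), and to $(y_iy_j)_{i<j}$ for (c). ■

By (a), polynomially many kernels with nonnegative weights stay almost orthogonal to the ideal kernel. This holds even if the weights are chosen with all the labels in hand.

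Part (b) covers weights of either sign that are learned before the test input is seen, since the resulting predictor lies in $\mathcal F$. Such a predictor needs $m=\Omega(2^d/n)$ kernels to improve on the zero function by a constant in squared error. The gap between transduction and induction is therefore exponential.

The hypothesis of (c) holds with probability at least $1-N^42^{-d}$. So the exponent 2 in the bound $m\le N^{2+\delta}$ of Theorem 5 cannot be lowered.

## 7. Discussion

The constraint that a combined kernel be positive semidefinite on the test points may look like a technical requirement. Together with negative weights, it gives margin maximization the full power of polynomial-time learning. Removing either ingredient leads back to the limitations of fixed feature maps.

Capacity bounds do not explain this behavior. By (8), our kernel class separates every labeling of the training set with margin close to one, and generalization depends on which of these matrices is best. Nor is there a conflict with size lower bounds for semidefinite relaxations of parity constraints (Lee et al., 2015; Kothari and Lin, 2026). Those concern approximating the largest number of equations that can be satisfied. Our program receives the training inputs through its constraints and solves a consistent system.

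Several questions remain open.

- **Precision.** The number of bits that we require grows linearly with the depth of the simulated computation. We do not know what program (2) can learn when it is solved only to inverse polynomial accuracy.
- **Classification error.** Proposition 13 concerns kernel matrices and squared error. It does not give a separation in classification error.
- **Natural kernels.** Our list is built for the proof. It would be valuable to find kernels of independent interest for which the semidefinite constraint on unlabeled data does comparable work.

## Appendix A. Proof of Lemma 6

The inputs are distinct, so their roles are independent.

A given signed address is missed with probability at most $\exp(-N/(2rQ))$. Hence (i) fails with probability at most $2N\exp(-N^{0.1}/(2Q))$.

The expected number of cycles, including pairs of parallel edges, is at most

$$\sum_{k\ge1}(N/H)^{2k}\le2N^{-2\delta/3}.$$

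Now let $k=\lceil6/\delta\rceil+1$. A connected set of $k$ edges can be ordered so that each edge after the first meets an earlier one. The expected number of such sets is thus at most $N(2kN/H)^{k-1}\le(2k)^k/N$. These two estimates control (ii). For large $c$, the three bounds so far sum to at most $\varepsilon/2$.

A given point fails to be isolated with probability at most $1/Q+2N/H\le3/Q$. So (iii) fails with probability at most $(3n+n^2)/Q\le\varepsilon/4$. By Markov's inequality, (iv) fails with probability at most $3/(\varepsilon Q)\le\varepsilon/4$. ■
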